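# On the Price of Learning Portfolios with Certainty Equivalents: the Sum and the Whole

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock, Magdalou, Briys and Nielsen extended Markowitz' model to exponential families, and gave an on-line algorithm with a guarantee on the *sum* of its one-period certainty equivalents. For allocations fixed in advance, this sum is the certainty equivalent of the *whole* cumulated wealth. For an algorithm that learns from returns, it is not. We show that sublinear regret on the sum has a price on the whole, and we determine this price up to $o(T)$ over $T$ periods. The result covers stationary and slowly drifting markets, in any regular exponential family where long positions have finite certainty equivalents. The price is linear in $T$ in almost every stationary market whose optimal portfolio holds at least two stocks.

In Markowitz' model with known covariance and inactive short-sale constraints, the best such algorithm keeps exactly $2/3$ of the optimal advantage over the minimum-variance portfolio. The plug-in rule keeps exactly $(\sqrt5-1)/2$, and the largest share attainable on both scores at once is $3/4$. If sublinear regret is also required on mixtures of two Gaussians, then in every Gaussian market the certainty equivalent of wealth per period falls to that of the worst stock.

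## 1. Introduction

According to Herodotus, Solon toured the treasury of Croesus and still declined to call him happy: a fortune must be judged at its end. On-line portfolio selection usually keeps its accounts one day at a time. Nock et al. (2011) gave these accounts a foundation in utility theory. They lifted the mean-variance approach (Markowitz, 1952) to a mean-divergence model, in which returns follow an exponential family and the investor has exponential utility. Their Theorem 2 compares the summed certainty equivalents of an algorithm with those of a drifting reference, up to penalties of which one is linear in the horizon $T$.

Two improvements suggest themselves. The first is to make the regret sublinear. The second is to make the guarantee say what Solon would ask. With independent returns, the reference's sum is exactly the certainty equivalent of its cumulated wealth. The algorithm's sum loses this meaning once its allocations depend on past returns, as they do in the experiments of Nock et al.

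In this paper, we show that each improvement can be had alone, that in general they cannot be had together, and exactly what one costs in terms of the other. Algorithms observe all returns, but not the market's parameter.

- Sublinear regret on the whole is possible. When the natural parameter ranges over $\mathbb R^d$, it forces a risk-averse investor to concentrate on the stocks of highest mean (Theorem 1).
- For every continuous tolerance on the sum, one formula gives the best attainable value of the whole. One algorithm attains it in all stationary markets at once (Theorem 2).
- At zero tolerance, the loss is positive in almost every market that calls for diversification (Theorem 3). It adds up over time in slowly drifting markets (Theorem 4).
- Theorems 5 and 6 give the Gaussian constants of the abstract. Theorem 7 shows that no positive constant survives beyond Gaussians.

Work on the summed score includes logarithmic regret for strongly concave rewards (Hazan et al., 2007) and near-optimal tracking rates (Besbes et al., 2015; Baby & Wang, 2022). Our bounds constrain any method that achieves sublinear regret from returns, whatever its rate. Linear lower bounds under full information are known for mean-variance criteria, on adversarial sequences (Even-Dar et al., 2006) and on worst-case distributions (Vakili et al., 2018). In our setting each criterion is learnable by itself, and the linear term is determined for each fixed market.

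In finance, it is known that myopic rules are suboptimal for a Bayesian investor (Brennan, 1998; Longo & Mainini, 2017), and that long horizons make this investor extreme (Bäuerle & Grether, 2017). Those works study particular rules under a prior, whereas we optimize over all rules with a given regret guarantee. Closest in method are Merhav (2011), who relates exponential moments to expectations under tilted laws, and Fan & Glynn (2021), who show that optimized bandit algorithms have heavy regret tails. The latter effect comes from limited exploration, which plays no role here. We borrow the change of measure from this tradition (Lai & Robbins, 1985), the test-and-switch design from Bubeck & Slivkins (2012), and restarts from Besbes et al. (2015).

Section 2 presents the model and the two scores. Section 3 gives the price and an algorithm that attains it. Section 4 evaluates the price on specific markets, and Section 5 concludes.

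**Notations** The probability simplex of $\mathbb R^d$, $d\ge2$, is $\mathbb P$. Its vertices are $\mathbf 1_i$, and $\mathbf 1$ is their sum. The norm $\|\cdot\|$ is Euclidean. Asymptotics are in $T$, with the dimension, the family and the risk aversion fixed.

## 2. The mean-divergence model over many periods

Returns have law $p_\theta(\mathrm dw)=\exp(\theta^\top w-\psi(\theta))\,b(\mathrm dw)$, where $b$ is not carried by a hyperplane. We assume throughout that
$$\mathbb S\doteq\{\psi<\infty\}\text{ is open and nonempty},\qquad \mathbb S-\mathbb R^d_+\subseteq\mathbb S .$$
This covers Gaussians with known covariance, and every regular family with returns bounded below. We use these standard facts (Brown, 1986): $\psi$ is smooth, $\nabla^2\psi\succ0$, the mean $\mu\doteq\nabla\psi$ is a homeomorphism onto an open set, and
$$\mathrm{KL}(\theta'\|\theta)\doteq \mathrm{KL}(p_{\theta'}\|p_\theta)=\psi(\theta)-\psi(\theta')-(\theta-\theta')^\top\mu(\theta').$$

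Fix a risk aversion $a>0$. By Theorem 1 of Nock et al. (2011), the certainty equivalent of $\alpha\in\mathbb P$ is
$$\mathrm C(\alpha;\theta)\doteq-\tfrac1a\ln \mathrm E_\theta\, e^{-a\alpha^\top w}=\tfrac1a\big(\psi(\theta)-\psi(\theta-a\alpha)\big).$$
It is strongly concave on $\mathbb P$, so its maximizer $\alpha^\star(\theta)$ is unique and continuous in $\theta$. Write $\mathrm C^\star(\theta)$ for the maximum. The optimality conditions read
$$r=\alpha^\star(\theta)\iff r^\top\mu(\theta-ar)=\max_i\mu_i(\theta-ar).\tag{1}$$
Expanding the divergences gives, for all $r\in\mathbb P$ and $\theta,\theta'\in\mathbb S$,
$$r^\top\mu(\theta')+\tfrac1a\mathrm{KL}(\theta'\|\theta)=\mathrm C(r;\theta)+\tfrac1a\mathrm{KL}(\theta'\|\theta-ar).\tag{2}$$

A *market* is a deterministic sequence $\theta_1,\dots,\theta_T$, with independent returns $w_t\sim p_{\theta_t}$. An *algorithm* knows $\psi$, $a$ and $T$, and picks $\alpha_t\in\mathbb P$ from $w_1,\dots,w_{t-1}$ and its own randomness. Its cumulated wealth is $W\doteq\sum_t\alpha_t^\top w_t$. The *sum* and the *whole* are
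$$\mathrm S_T\doteq \mathrm E\sum_{t=1}^T\mathrm C(\alpha_t;\theta_t),\qquad \mathrm G_T\doteq-\tfrac1a\ln \mathrm E\,e^{-aW}.$$
We write $\mathrm S_T(\theta)$ and $\mathrm G_T(\theta)$ in the stationary market $\theta_t\equiv\theta$. The two scores coincide for deterministic allocations. Conditioning round by round shows that both lie in
$$\Big[\sum\nolimits_t\min_\alpha \mathrm C(\alpha;\theta_t),\ \sum\nolimits_t\mathrm C^\star(\theta_t)\Big].\tag{3}$$
An investor who knows the market attains the right end for both. *Regret* is the distance to that end.

Our impossibility results run the algorithm in a second, *decoy* market.

**Lemma 1** *Let the returns be independent with laws $P_t$. Let $Q_t$ be laws with finite means $m_t$ and $\mathrm{KL}(Q_t\|P_t)<\infty$. Then every algorithm satisfies*
$$\mathrm G_T\le\sum\nolimits_t\Big((\mathrm E_Q\alpha_t)^\top m_t+\tfrac1a\mathrm{KL}(Q_t\|P_t)\Big).$$

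**Proof:** We have $\mathrm E_Pe^{-aW}\ge \mathrm E_Q\exp(-aW-\ln\frac{\mathrm dQ}{\mathrm dP})$. Apply Jensen's inequality and the independence of $\alpha_t$ and $w_t$. □

We first consider the whole by itself. Let $\mathcal{EG}$ be exponentiated gradient (Kivinen & Warmuth, 1997) on clipped returns. It plays $\alpha_{t,i}\propto\exp(\eta\sum_{s<t}\tilde w_{s,i})$, where $\eta=T^{-1/2}$ and $\tilde w$ is $w$ with coordinates clipped to $[-T^{1/4},T^{1/4}]$.

**Theorem 1**

*(i) $\mathcal{EG}$ has $\mathrm G_T(\theta)\ge T\mathrm C^\star(\theta)-O(\sqrt T)$, uniformly on compact subsets of $\mathbb S$.*

*(ii) Suppose some $\alpha^\star(\theta_0)$ is not a vertex. Then there are two stationary markets such that, for every algorithm, the larger of the two regrets on $\mathrm G_T$ is $\Omega(\sqrt T)$.*

*(iii) Suppose $\mathbb S=\mathbb R^d$, and an algorithm has $\mathrm G_T(\theta)\ge T\mathrm C^\star(\theta)-o(T)$ for all $\theta$. Then, in every stationary market, its expected average weight on stocks of non-maximal mean tends to $0$.*

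**Proof:** (i) Let $r=\alpha^\star(\theta)$. The usual potential argument with Hoeffding's lemma (Cesa-Bianchi & Lugosi, 2006, Section 2.2) gives
$$\sum\nolimits_t(r-\alpha_t)^\top\tilde w_t\le\tfrac{\ln d}{\eta}+\tfrac\eta2\sum\nolimits_t\|\tilde w_t\|_\infty^2 .$$
Hence $e^{-aW}\le d^{a/\eta}\prod_tY_te^{a\eta\|\tilde w_t\|_\infty^2/2}$, where $Y_t\doteq\exp(-ar^\top\tilde w_t-a\alpha_t^\top(w_t-\tilde w_t))$.

We always have $Y_t\le\bar Y_t\doteq\prod_i(1+e^{-aw_{t,i}})$, and $Y_t=e^{-ar^\top w_t}$ unless $\eta\|w_t\|_\infty^2>1$. Since $\eta\|\tilde w_t\|_\infty^2\le1$, the $t$-th factor is at most
$$e^{-ar^\top w_t}+\eta\, e^{a/2}\|w_t\|_\infty^2\bar Y_t .$$
These bounds are independent. Each has expectation $e^{-a\mathrm C^\star(\theta)}(1+O(\eta))$, because $\mathbb S-\mathbb R_+^d\subseteq\mathbb S$. This proves (i).

(ii) Let $r=\alpha^\star(\theta_0)$ have $r_i,r_j>0$ with $i\ne j$. Put $x=\theta_0-ar$ and $Z=\sum_tw_t$. For a small $\delta>0$, let $r^\pm=r\pm\delta(\mathbf 1_i-\mathbf 1_j)\in\mathbb P$ and $\theta^\pm=x+ar^\pm\in\mathbb S$. Changing measure gives
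$$\exp\big(aT\mathrm C(r^\pm;\theta^\pm)-a\mathrm G_T(\theta^\pm)\big)=\mathrm E_x\exp\big(a(Z^\top r^\pm-W)\big).$$
By (1), $\mathrm E_xW\le \mathrm E_xZ^\top r$. If $R$ is the larger regret, adding the two identities and using Jensen's inequality yields $2e^{aR}\ge\exp(a\delta\,\mathrm E_x|Z_i-Z_j|)$. By (1) again, $Z_i-Z_j$ is a centered random walk. It is nondegenerate, so $R=\Omega(\sqrt T)$.

(iii) Fix $x$, let $i$ maximize $\mu_i(x)$, and put $\theta=x+a\mathbf 1_i$ and $\bar\alpha=\frac1T\sum_t\mathrm E_x\alpha_t$. Lemma 1 with decoy $x$, together with (2), gives
$$\mathrm C(\mathbf 1_i;\theta)-o(1)\le \mathrm G_T(\theta)/T\le\bar\alpha^\top\mu(x)-\mu_i(x)+\mathrm C(\mathbf 1_i;\theta).$$
So $\bar\alpha^\top\mu(x)\to\mu_i(x)$. □

**General comments** Nock et al. take from Twain the fool who spreads his eggs and the wise man who watches a single basket. By (iii), an investor who wants the optimal certainty equivalent of wealth in every market must act as the wise man, even where the optimal portfolio is diversified. An investor who wants the optimal sum must instead learn that diversified portfolio.

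## 3. Tracking portfolios, and its price

Let $\varepsilon:\mathbb S\to[0,\infty)$ be a continuous *tolerance*. An algorithm is *$\varepsilon$-consistent* if
$$\liminf_T \mathrm S_T(\theta)/T\ge \mathrm C^\star(\theta)-\varepsilon(\theta)\quad\text{for all }\theta\in\mathbb S .$$
It is *consistent* if this holds with $\varepsilon=0$. The main result involves two quantities:
$$h_\varepsilon(\theta)\doteq\max\big\{\alpha^\top\mu(\theta):\alpha\in\mathbb P,\ \mathrm C(\alpha;\theta)\ge \mathrm C^\star(\theta)-\varepsilon(\theta)\big\},\tag{4}$$
$$\Gamma_\varepsilon(\theta)\doteq\inf_{\theta'\in\mathbb S}\Big\{h_\varepsilon(\theta')+\tfrac1a\mathrm{KL}(\theta'\|\theta)\Big\}.\tag{5}$$
In particular, $h_0(\theta)=\alpha^\star(\theta)^\top\mu(\theta)$.

Identity (2) gives $\Gamma_\varepsilon(\theta)\ge\min_\alpha\mathrm C(\alpha;\theta)$. Choosing $\theta'=\theta-a\alpha^\star(\theta)$ and using (1) and (2) gives $\Gamma_\varepsilon\le\mathrm C^\star$. Finally, $\Gamma_\varepsilon-\psi/a$ is a real-valued infimum of affine functions on an open set, so $\Gamma_\varepsilon$ is continuous.

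Our algorithm, $\mathcal{WATCH}_\varepsilon$, cuts time into blocks of length $n=\lfloor\sqrt T\rfloor$ and sets $\delta=n^{-1/4}$.

1. It holds the uniform portfolio in the first block, and records the average return $\hat m$. If $\hat m\notin\mu(\mathbb S)$, it raises an alarm.
2. Otherwise, it sets $\hat\theta=\mu^{-1}(\hat m)$ and picks, measurably, a maximizer $\rho$ of (4) at $\hat\theta$. It holds $\rho$ block after block. It raises an alarm at the end of the first block whose average return $m$ violates $(1+\|\hat\theta\|)\,\|m-\hat m\|\le\delta$.
3. After an alarm, it runs a fresh copy of $\mathcal{EG}$ with horizon $n$ in each remaining block.

The fewer than $n$ leftover rounds use the uniform portfolio.

**Theorem 2** *Every $\varepsilon$-consistent algorithm satisfies*
$$\limsup_T \mathrm G_T(\theta)/T\le\Gamma_\varepsilon(\theta)\quad\text{for all }\theta\in\mathbb S .$$
*Conversely, $\mathcal{WATCH}_\varepsilon$ satisfies, uniformly on compact subsets of $\mathbb S$,*
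$$\mathrm S_T(\theta)\ge T\big(\mathrm C^\star(\theta)-\varepsilon(\theta)\big)-o(T),\qquad \mathrm G_T(\theta)\ge T\,\Gamma_\varepsilon(\theta)-o(T).$$

**Proof:** Fix a decoy $\theta'$ and let $\bar\alpha=\frac1T\sum_t\mathrm E_{\theta'}\alpha_t$. By concavity, $\mathrm C(\bar\alpha;\theta')\ge \mathrm S_T(\theta')/T$. Every limit point of $\bar\alpha$ is therefore feasible in (4) at $\theta'$, so $\limsup\bar\alpha^\top\mu(\theta')\le h_\varepsilon(\theta')$. Lemma 1 gives the first claim.

Now run $\mathcal{WATCH}_\varepsilon$ with $\theta$ in a compact set. We start with the sum. A block average has eighth central moment $O(n^{-4})$, and there are $O(n)$ blocks. So, with probability $1-O(n^{-1/3})$, all block averages lie within $n^{-1/3}$ of $\mu(\theta)$. On this event, for large $T$, no alarm is raised and $\|\hat\theta-\theta\|=o(1)$. By continuity, $\mathrm C(\rho;\theta)\ge \mathrm C^\star(\theta)-\varepsilon(\theta)-o(1)$. As $\mathrm C$ is bounded on compact sets, the bound on $\mathrm S_T$ follows.

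For the whole, condition on the first block. In a later block where $\rho$ is held, with average return $m$,
$$e^{-an\rho^\top m}\,\frac{\mathrm dp_\theta^{\otimes n}}{\mathrm dp_{\hat\theta}^{\otimes n}}=\exp\Big(-n\big[a h_\varepsilon(\hat\theta)+\mathrm{KL}(\hat\theta\|\theta)\big]-n(a\rho+\hat\theta-\theta)^\top(m-\hat m)\Big).$$
The bracket is at least $a\Gamma_\varepsilon(\theta)$. If the block passes the test, the last inner product is at most $(1+a+\|\theta\|)\delta$ in absolute value. Hence, whatever $\hat\theta$ is,
$$\mathrm E_\theta\big[e^{-an\rho^\top m};\ \text{the block passes}\big]\le\exp\big(-an\Gamma_\varepsilon(\theta)+O(n\delta)\big).$$
A block run by $\mathcal{EG}$ obeys the same bound, by Theorem 1(i) and $\Gamma_\varepsilon\le \mathrm C^\star$. The first block, the block raising the alarm and the leftover rounds each contribute a factor $e^{O(n)}$.

Split $\mathrm E\,e^{-aW}$ according to the position of the alarm, or its absence. In each of these $O(n)$ cases, the conditional expectation factorizes over blocks. Therefore $\mathrm G_T(\theta)\ge T\Gamma_\varepsilon(\theta)-O(n+T\delta)$. □

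The price of consistency is thus $\mathrm C^\star-\Gamma_0$ per period. It is positive almost everywhere that diversification is optimal.

**Theorem 3** *We have $\Gamma_0(\theta)<\mathrm C^\star(\theta)$ for Lebesgue-almost every $\theta$ such that $\alpha^\star(\theta)$ is not a vertex.*

**Proof:** Let $r=\alpha^\star(\theta)$, $x=\theta-ar$ and $s=\alpha^\star(x)$. By (2), for every $\theta'$,
$$\mathrm C^\star(\theta)-\Gamma_0(\theta)\ge(r-\alpha^\star(\theta'))^\top\mu(\theta')-\tfrac1a\mathrm{KL}(\theta'\|x).$$
Take $\theta'=x+u(r-s)$ with $u\downarrow0$. By (1), $(r-\alpha^\star(\theta'))^\top\mu(x)\ge0$. The divergence is $O(u^2)$ and $\alpha^\star(\theta')\to s$. The right side is therefore at least
$$u\,(r-s)^\top\nabla^2\psi(x)(r-s)+o(u),$$
which is positive for small $u$ unless $s=r$.

It remains to show that, for $i\neq j$, the Borel set $\mathbb E_{ij}\doteq\{\theta:r_i>0,\ r_j>0,\ s=r\}$ is null. Let $\theta\in\mathbb E_{ij}$. For small $u\ne0$, (1) shows that $\theta+au(\mathbf 1_i-\mathbf 1_j)$ has optimal portfolio $r+u(\mathbf 1_i-\mathbf 1_j)$. Its $x$ and $s$ are unchanged, so it lies outside $\mathbb E_{ij}$. Thus $\mathbb E_{ij}$ meets each line parallel to $\mathbf 1_i-\mathbf 1_j$ in isolated points, and Fubini's theorem concludes. □

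We now let the market drift. Fix a known budget $V_T$ with $1\le V_T=o(T)$. A sequence of markets, one per horizon, is *slow* if all its parameters lie in one compact set $\mathbb K\subset\mathbb S$ and $\sum_t\|\theta_{t+1}-\theta_t\|=O(V_T)$. An algorithm *tracks* if $\mathrm S_T\ge\sum_t\mathrm C^\star(\theta_t)-o(T)$ on every slow sequence.

**Theorem 4** *Every tracking algorithm satisfies $\mathrm G_T\le\sum_t\Gamma_0(\theta_t)+o(T)$ on every slow sequence. Conversely, $\mathcal{WATCH}_0$, restarted with horizon $M=\lceil(T/V_T)^{1/3}\rceil$ every $M$ rounds, tracks and satisfies $\mathrm G_T\ge\sum_t\Gamma_0(\theta_t)-o(T)$ on every slow sequence.*

**Proof:** Fix $\gamma>0$. Say that $\theta'$ *serves* $\theta$ if $h_0(\theta')+\frac1a\mathrm{KL}(\theta'\|\theta)<\Gamma_0(\theta)+\gamma$. Each $\theta'$ serves an open set. By compactness, there are a finite set $\mathbb F$ and a $\kappa>0$ such that every subset of $\mathbb K$ of diameter at most $2\kappa$ is served by one point of $\mathbb F$.

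Start a new time segment whenever $\theta_t$ has moved by more than $\kappa$ since the current one began. This creates $O(V_T)$ segments, and hence a slow decoy sequence $\theta'_t\in\mathbb F$ with $\theta_t'$ serving $\theta_t$. In the decoy market, tracking and strong concavity give $\mathrm E\sum_t\|\alpha_t-\alpha^\star(\theta'_t)\|^2=o(T)$. Lemma 1 and the Cauchy–Schwarz inequality yield $\mathrm G_T\le\sum_t\Gamma_0(\theta_t)+\gamma T+o(T)$. Let $\gamma\to0$.

For the restarted algorithm, both scores add over epochs. Call a complete epoch *calm* if the variation of $\theta_t$ within it is at most $1/M$. The other epochs cover $O(M^2V_T)=o(T)$ rounds, and cost $o(T)$ by (3).

Consider a calm epoch with first parameter $\theta$. Its law has divergence $O(1/M)$ from that of the stationary market $\theta$. By Pinsker's inequality and the continuity of $\mathrm C$, its summed score is $\mathrm S_M(\theta)+o(M)$.

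Let $L$ be the likelihood ratio of the epoch to that stationary market. Choose $\kappa'>0$ so that the closed $\kappa'$-neighborhood of $\mathbb K$ lies in $\mathbb S$, and put $p=\kappa'M$, which exceeds $1$ for large $T$. Hölder's inequality gives
$$\mathrm E_\theta[Le^{-aW}]\le\big(\mathrm E_\theta e^{-aW}\big)^{1-1/p}\big(\mathrm E_\theta L^pe^{-aW}\big)^{1/p}.$$
Conditionally on the past, round $t$ contributes to the last expectation the bounded factor
$$\exp\big(\psi(\theta+p(\theta_t-\theta)-a\alpha_t)-\psi(\theta)-p(\psi(\theta_t)-\psi(\theta))\big).$$
That expectation is thus $e^{O(M)}$, and the epoch's whole score is at least $\mathrm G_M(\theta)-O(1)$. Theorem 2 and the uniform continuity of $\mathrm C^\star$ and $\Gamma_0$ on $\mathbb K$ finish the proof. □

**Comments on Theorems 2–4** Expected utility is dominated by rare histories in which the market imitates a less favorable one. A consistent algorithm cannot tell the imitation from the real thing, so it holds the portfolio that is prudent there. That portfolio gives up mean return on precisely the histories that matter. Formula (5) selects the most damaging imitation.

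## 4. The price on specific markets

**Markowitz' model:** Let the returns be Gaussian with known covariance $\Sigma\succ0$. Assume that the minimum-variance portfolio $v\doteq\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ lies in $\mathbb P$. With equal variances and equal correlations, $v$ is the fool's uniform portfolio.

Let $\mathrm A(\theta)\doteq\mathrm C^\star(\theta)-\mathrm C(v;\theta)$ be the advantage of knowing the market. A score of $T(\mathrm C(v;\theta)+s\mathrm A(\theta))+o(T)$ keeps the *share* $s$. Call $\theta$ *unconstrained* if allowing short sales would not change $\alpha^\star(\theta)$.

**Theorem 5** *In this model, let $k\ge1$ and $\varepsilon=(k-1)^2\mathrm A$. Then*
$$\Gamma_\varepsilon(\theta)\ge \mathrm C(v;\theta)+\frac{2k}{2k+1}\,\mathrm A(\theta)$$
*for all $\theta$, with equality whenever $\theta$ is unconstrained.*

With Theorem 2, the shares that can be guaranteed in all stationary markets, on the sum and on the whole, therefore have the Pareto frontier
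$$\Big(2k-k^2,\ \frac{2k}{2k+1}\Big),\qquad k\ge1 .$$
It starts at $(1,2/3)$ and crosses the diagonal at $(3/4,3/4)$.

**Proof:** Equip $\mathbb H\doteq\mathbf 1^\perp$ with $\langle z,z'\rangle\doteq z^\top\Sigma z'$ and the associated norm $|\cdot|$. Represent $\alpha$ by $p=a(\alpha-v)$, which ranges over the convex set $\mathbb B\doteq a(\mathbb P-v)\ni0$. Define $y\in\mathbb H$ by $\langle z,y\rangle=z^\top w$ for all $z\in\mathbb H$. Then $y$ is Gaussian with identity covariance and some mean $\xi$. It is independent of $v^\top w$, because $\Sigma v$ is parallel to $\mathbf 1$.

Let $\Pi$ be the projection onto $\mathbb B$. Then
$$a\mathrm A=f(\xi)\doteq\max_{p\in\mathbb B}\big\{\langle p,\xi\rangle-\tfrac12|p|^2\big\},$$
with maximizer $\Pi(\xi)$. The market is unconstrained exactly when $\xi\in\mathbb B$. In (5), minimizing over the decoy's mean of $v^\top w$ produces $\mathrm C(v;\theta)$. What remains is
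$$a\big(\Gamma_\varepsilon(\theta)-\mathrm C(v;\theta)\big)=\inf_{m\in\mathbb H}\big\{H(m)+\tfrac12|m-\xi|^2\big\},\tag{6}$$
where $H(m)$ is the maximum of $\langle p,m\rangle$ over those $p\in\mathbb B$ that satisfy
$$f(m)-\langle p,m\rangle+\tfrac12|p|^2\le(k-1)^2f(m).\tag{7}$$

Put $s=2k/(2k+1)$. Suppose $\xi\in\mathbb B$, and take $m=(1-s)\xi\in\mathbb B$. Then (7) reads $|p-m|\le(k-1)|m|$, so $H(m)\le k|m|^2$. Hence (6) is at most $\big(k(1-s)^2+s^2/2\big)|\xi|^2=sf(\xi)$.

For the reverse inequality, let $\xi$ and $m$ be arbitrary. We first check that $p=\Pi(km)$ satisfies (7). Put $q=\Pi(m)$ and $z=p-q$. The projection inequalities give $\langle q,z\rangle\ge\langle m,z\rangle\ge\langle p,z\rangle/k$. Hence $\beta\doteq(k-1)\langle q,z\rangle-|z|^2\ge0$, and the left side of (7) equals
$$\langle q-m,z\rangle+\tfrac12|z|^2\le\tfrac\beta k+\tfrac12|z|^2\le\beta+\tfrac12|z|^2\le\tfrac12(k-1)^2|q|^2 .$$
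Since $0\in\mathbb B$, we have $|q|^2/2\le f(m)$, and (7) follows.

Now let $r=\Pi(\xi)$. As $sr\in\mathbb B$,
$$\langle p-sr,m\rangle\ge\tfrac1k\langle p-sr,p\rangle\ge-\tfrac{s^2}{4k}|r|^2 .$$
Also $\frac12|m-\xi|^2\ge s\langle r,\xi-m\rangle-\frac{s^2}2|r|^2$. Adding the two inequalities shows that (6) is at least $s\langle r,\xi\rangle-\frac s2|r|^2=sf(\xi)$. □

**The plug-in rule:** The textbook algorithm starts from $v$, then holds the portfolio that is optimal for the current sample mean. Its regret on the sum is $O(\ln T)$, because a sample mean $m$ of $y$ costs at most $|m-\xi|^2/(2a)$. On the whole, it falls short of $2/3$.

**Theorem 6** *Let $\varphi=(1+\sqrt5)/2$. In every unconstrained market of the model above, the plug-in rule satisfies*
$$\mathrm G_T(\theta)/T\to \mathrm C(v;\theta)+\mathrm A(\theta)/\varphi .$$

**Proof:** Let $m_t$ be the average of $y_1,\dots,y_t$, with $m_0=0$. Put $p_t=\Pi(m_t)$ and $U=\sum_t\langle p_{t-1},y_t\rangle$. Since $v^\top w$ and $y$ are independent, we must show that $-\frac1T\ln\mathrm E\,e^{-U}\to|\xi|^2/(2\varphi)$.

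*Wealth.* The function $f$ is convex, and its gradient $\Pi$ is bounded and $1$-Lipschitz. Telescoping gives
$$U=Tf(m_T)+\tfrac12\sum_{t<T}|p_t|^2-\sum_{t\le T}\zeta_t,\qquad \zeta_t\doteq t\big(f(m_t)-f(m_{t-1})-\langle p_{t-1},m_t-m_{t-1}\rangle\big),$$
where
$$0\le\zeta_t\le\min\Big\{\operatorname{diam}(\mathbb B)\,|y_t-m_{t-1}|,\ \frac{|y_t-m_{t-1}|^2}{2t}\Big\}.$$
Hardy's inequality states that running averages satisfy $\sum_t|m_t|^2\le4\sum_t|y_t|^2$ (Hardy et al., 1952, Theorem 326). Use the first bound on $\zeta_t$, with Cauchy–Schwarz, for $t\le\sqrt T$, and the second bound afterwards. This gives $\sum_t\zeta_t=O\big(T^{-1/4}(T+\sum_t|y_t|^2)\big)$.

*Decoy.* Define
$$q_t=\varphi^{-2}(t/T)^{\varphi-1}\xi\in\mathbb B,\qquad u_t=tq_t-(t-1)q_{t-1},\qquad r_t=\xi-u_t .$$
Let $P$ be the true law of the $y_t$. Let $Q$ be the law under which the $g_t\doteq y_t-u_t$ are independent standard Gaussians. Their running average is $D_t\doteq m_t-q_t$. Write $\|g\|^2=\sum_t|g_t|^2$.

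The identities $\varphi(\varphi-1)=1$ and $1-\varphi^{-1}=\varphi^{-2}$ give
$$t(r_t-r_{t+1})=q_t+O(t^{-2}),\qquad r_T=q_T+O(1/T).$$
Sum by parts in $\ln\frac{\mathrm dP}{\mathrm dQ}=\sum_t\big(\langle r_t,g_t\rangle-\frac12|r_t|^2\big)$. We obtain $\mathrm E_Pe^{-U}=\mathrm E_Qe^{-X}$, where
$$X=T\big(f(m_T)-\langle q_T,D_T\rangle\big)+\sum_{t<T}\big(\tfrac12|p_t|^2-\langle q_t,D_t\rangle\big)+\tfrac12\sum_{t\le T}|r_t|^2+O\big(T^{-1/4}(T+\|g\|^2)\big).\tag{8}$$
When all $D_t$ vanish, the main terms of (8) equal $J_T\doteq\frac T2|q_T|^2+\frac12\sum_{t<T}|q_t|^2+\frac12\sum_t|r_t|^2$. Moreover,
$$\frac{J_T}T\to\frac{|\xi|^2}2\Big(\varphi^{-4}+\int_0^1\big[\varphi^{-4}\tau^{2\varphi-2}+(1-\tau^{\varphi-1}/\varphi)^2\big]\mathrm d\tau\Big)=\frac{|\xi|^2}{2\varphi}.$$
Since $\mathrm E_Q|D_t|=O(t^{-1/2})$, Jensen's inequality gives $-\ln\mathrm E_Qe^{-X}\le\mathrm E_QX=J_T+o(T)$.

*Matching bound.* By the definition of $f$, we have $f(m_T)-\langle q_T,D_T\rangle\ge\frac12|q_T|^2$. We claim that
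$$\tfrac12|p_t|^2-\langle q_t,D_t\rangle\ge\tfrac12|q_t|^2-\tfrac1{10}|D_t|^2 .\tag{9}$$
Write $q_t=\lambda\xi$ with $\lambda\le\varphi^{-2}$, and put $z=p_t-q_t$ and $\nu=m_t-p_t$. The projection inequalities at $q_t$ and at $\xi$ give $\langle\nu,z\rangle\ge0$ and $\langle\nu,z\rangle\ge(1-\lambda)\langle\nu,\xi\rangle$. Hence $\langle q_t,\nu\rangle\le\varphi^{-1}\langle\nu,z\rangle$. The left side of (9) minus its right side is
$$\tfrac12|z|^2-\langle q_t,\nu\rangle+\tfrac1{10}|z+\nu|^2\ \ge\ 0.6|z|^2+0.1|\nu|^2-0.42\,|z||\nu|\ \ge\ 0,$$
which proves (9).

It follows that, for some constant $c$,
$$X\ge J_T-cT^{3/4}-B(g),\qquad B(g)\doteq\tfrac1{10}\sum\nolimits_t|D_t|^2+cT^{-1/4}\|g\|^2 .$$
The quadratic form $B$ is nonnegative and has trace $O(T^{3/4})$. By Hardy's inequality, its eigenvalues $\lambda_i$ are at most $2/5+o(1)$. So $\mathrm E_Qe^{B(g)}=\prod_i(1-2\lambda_i)^{-1/2}=e^{O(T^{3/4})}$, and $-\ln \mathrm E_Qe^{-X}\ge J_T-o(T)$. □

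*Table 1. Shares kept in unconstrained Gaussian markets with $\mathrm A>0$.*

| Algorithm | On the sum | On the whole |
|---|---|---|
| Minimum-variance portfolio | $0$ | $0$ |
| Plug-in rule | $1$ | $1/\varphi\approx0.618$ |
| Best consistent algorithm | $1$ | $2/3$ |
| Best equal guarantee on both | at least $3/4$ | $3/4$ |

**Beyond Markowitz' model:** The mean-divergence model was introduced to remove the Gaussian assumption. Without that assumption, consistency can cost almost everything. For a general law $Q$, put $\mathrm C(\alpha;Q)\doteq-\frac1a\ln\mathrm E_Qe^{-a\alpha^\top w}$ and define $\mathrm S_T$ accordingly.

**Theorem 7**

*(i) Take two independent stocks with returns $\pm1$, so that $\psi(\theta)=\ln\cosh\theta_1+\ln\cosh\theta_2$. For $a\ge1$ and $\theta=(a,0)$,*
$$\mathrm C^\star(\theta)\ge1-\frac{\ln2}a,\qquad\Gamma_0(\theta)\le\frac{4+\ln a}a .$$

*(ii) Fix $\Sigma\succ0$. Suppose an algorithm has regret $o(T)$ on the sum in every i.i.d. market whose law is a mixture of two Gaussians with covariance $\Sigma$. Then, in every i.i.d. Gaussian market $P$ with covariance $\Sigma$,*
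$$\mathrm G_T/T\to\min_i \mathrm C(\mathbf 1_i;P).$$
*This is the lowest value that any algorithm can have.*

**Proof:** (i) First, $\mathrm C^\star(\theta)\ge\mathrm C(\mathbf 1_1;\theta)=\frac1a\ln\cosh a\ge1-\frac{\ln 2}a$. Take the decoy $\theta'=(\frac12\ln a,-\frac12\ln a)$. By (1), its optimal portfolio has $\alpha_1-\alpha_2=(\ln a)/a$, so $h_0(\theta')\le(\ln a)/a$. Under $\theta'$, the first stock falls with probability $1/(1+a)$. Bounding divergence by cross-entropy gives
$$\mathrm{KL}(\theta'\|\theta)\le\tfrac{2a}{1+a}+\ln(1+e^{-2a})+\ln2<4 .$$

(ii) Let $P=\mathcal N(\mu,\Sigma)$, fix $i$, and put $m=\mu-a\Sigma\mathbf 1_i$. The decoy adds a rare crash of all stocks except $i$:
$$Q_L=(1-L^{-3})\,\mathcal N(m,\Sigma)+L^{-3}\,\mathcal N\big(m-L(\mathbf 1-\mathbf 1_i),\Sigma\big).$$
Its certainty equivalents are
$$\mathrm C(\alpha;Q_L)=\alpha^\top m-\tfrac a2\alpha^\top\Sigma\alpha-\tfrac1a\ln\big(1-L^{-3}+L^{-3}e^{aL(1-\alpha_i)}\big).$$
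The logarithm vanishes at $\mathbf 1_i$. As $L\to\infty$, it diverges uniformly outside any neighborhood of $\mathbf 1_i$, so the optimal portfolio of $Q_L$ tends to $\mathbf 1_i$. The mean of $Q_L$ tends to $m$. By convexity, $\mathrm{KL}(Q_L\|P)\le a^2\Sigma_{ii}/2+O(1/L)$.

Apply the first paragraph of the proof of Theorem 2 with decoy $Q_L$, and then let $L\to\infty$. This gives
$$\limsup_T \mathrm G_T/T\le m_i+\tfrac a2\Sigma_{ii}=\mathrm C(\mathbf 1_i;P).$$
Conversely, (3) and concavity give $\mathrm G_T\ge T\min_i\mathrm C(\mathbf 1_i;P)$ for every algorithm. □

## 5. Conclusion

In slowly drifting markets, a tracking guarantee of the kind proved by Nock et al. can be brought to sublinear regret using returns alone. Doing so caps the certainty equivalent of cumulated wealth at $\sum_t\Gamma_0(\theta_t)+o(T)$, and this cap is attained. The conflict comes from learning: if the true parameters of a deterministic market are supplied, allocations can be deterministic and the two scores agree.

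The conflict also grows with the model. Each new law on which consistency is required supplies another decoy, and allowing one crash component already erases all benefit of learning. Our results concern additive wealth and exponential utility. The corresponding frontier for reinvested wealth, and the sharp order of the $o(T)$ terms in Theorems 2 and 4, are not settled here.

## References

Baby, D. and Wang, Y.-X. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *AISTATS*, 2022.

Bäuerle, N. and Grether, S. Extremal behavior of long-term investors with power utility. arXiv:1703.04423, 2017.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 63:1227–1244, 2015.

Brennan, M. J. The role of learning in dynamic portfolio decisions. *European Finance Review*, 1:295–306, 1998.

Brown, L. D. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

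Bubeck, S. and Slivkins, A. The best of both worlds: stochastic and adversarial bandits. In *COLT*, 2012.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Even-Dar, E., Kearns, M., and Wortman, J. Risk-sensitive online learning. In *ALT*, pp. 199–213, 2006.

Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

Kivinen, J. and Warmuth, M. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132:1–63, 1997.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

Longo, M. and Mainini, A. Welfare effects of information and rationality in portfolio decisions under parameter uncertainty. arXiv:1709.04387, 2017.

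Markowitz, H. Portfolio selection. *Journal of Finance*, 7:77–91, 1952.

Merhav, N. On optimum strategies for minimizing the exponential moments of a given cost function. arXiv:1103.2882, 2011.

Nock, R., Magdalou, B., Briys, E., and Nielsen, F. On tracking portfolios with certainty equivalents on a generalization of Markowitz model: the Fool, the Wise and the Adaptive. In *ICML*, pp. 73–80, 2011.

Vakili, S., Boukouvalas, A., and Zhao, Q. Decision variance in online learning. arXiv:1807.09089, 2018.
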